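# Exact Continuous Penalties for the Potts Model: Nonexistence in High Dimension and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For ℓ₂-ℓ₀ minimization, there are continuous penalties, independent of the data, whose relaxed functional has the same global minimizers as the original one. We ask whether this remains true for gradient sparsity, that is, for the Potts model for gray-level data on the unit cube of $\mathbb R^n$, with penalties acting on the height of the jumps. The answer depends on the dimension. For $n\ge7$ and every small regularization parameter $\lambda$, no such penalty is exact for all data. The obstruction is an area-minimizing cone at which two regions of almost equal intensity can meet along an arbitrarily small interface. For $n=2,3$ and small $\lambda$, we determine the exact concave penalties up to a constant factor: they are those which become constant beyond a height of order at most $\lambda^{n/2}$. In every dimension, a capped-ℓ₁ penalty is exact near each datum of a dense set, with a threshold depending on that datum. Whether a data-independent exact penalty exists for $n=4,5,6$ is left open.

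**Key words** Potts model, piecewise constant Mumford–Shah functional, exact relaxation, capped-ℓ₁, minimal partitions, calibrations

## 1 Introduction

Let $\Omega=(0,1)^n$ with $n\ge2$, and let $X=\{u\in L^2(\Omega):0\le u\le1\}$ be the set of gray-level images. The Potts, or piecewise constant Mumford–Shah [16], problem is to minimize

$$G_0(u):=F(u)+\lambda\,\mathcal H(J_u)\tag{1}$$

over the piecewise constant functions $u\in X$. Here $J_u$ is the jump set, $\mathcal H$ is the $(n-1)$-dimensional Hausdorff measure, and $\lambda>0$. The term $\mathcal H(J_u)$ is the continuum form of the ℓ₀-norm of the gradient. Unless stated otherwise, the data term is

$$F(u)=F_d(u):=\tfrac12\|u-d\|^2,\qquad d\in X.$$

We call *penalty* a continuous nondecreasing function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. It defines on $X\cap BV(\Omega)$ the relaxation

$$G_\phi(u):=F(u)+\lambda\int_{J_u}\phi([u])\,d\mathcal H+\lambda\kappa_\phi|D^du|(\Omega),\qquad \kappa_\phi:=\liminf_{s\downarrow0}\frac{\phi(s)}s,\tag{2}$$

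where $[u]$ is the height of the jump, $D^du$ is the diffuse part of the derivative, and $\infty\cdot0=0$. We say that $\phi$ is *exact* if, for all $d\in X$,

$$\arg\min G_\phi=\arg\min G_0.\tag{P1}$$

In finite dimension, Soubies, Blanc-Féraud and Aubert introduced the CEL0 penalty for $\frac12\|Ax-d\|^2+\lambda\|x\|_0$ [18]. They then gave necessary and sufficient conditions for a separable penalty to be exact for all $d$ [19]. In particular, the penalty must be constant beyond a threshold of order $\sqrt\lambda$. Exactness of capped-ℓ₁ is proved in [14], and non-quadratic data terms are treated in [8]. The quadratic envelope of [4] applies in Hilbert spaces, but it is defined through an optimization problem rather than by a formula such as (2). Lower bounds on the edges of discrete minimizers go back to [17].

In the continuum, nonconvex total variations are analyzed in [12], and the passage from the Kobayashi–Warren–Carter energy to the Potts model is studied in [11]. For a class of energies of the form (2), the authors of [10] prove that minimizers are piecewise constant when $n=1$ and the datum is continuous. They ask what happens in higher dimension.

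The difficulty in (P1) is geometric. Two large regions that share an interface of area $\ell$ are worth separating as soon as their contrast exceeds about $\sqrt{\lambda\ell}$. A continuous penalty undercharges small contrasts, so exactness depends on how small such an interface can be.

**Contributions and outline** Let $\beta(\phi)=\min\{s:\phi(s)=1\}$. Section 2 collects properties of Potts minimizers. Section 3 contains the main result: for $n\ge7$ and small $\lambda$, no penalty is exact (Theorem 5). A similar obstruction appears on the standard planar pixel grid as it is refined. Section 4 develops estimates for the capped-ℓ₁ relaxation in any dimension. In Section 5 we show that, for $n=2,3$ and small $\lambda$, a concave penalty is exact if $\beta(\phi)\le c\lambda^{n/2}$ and only if $\beta(\phi)\le C\lambda^{n/2}$ (Corollary 15). The sufficient condition also covers other data terms, such as deconvolution. Section 6 proves local exactness near a dense set of data for every $n\ge2$ (Theorem 17).

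**Notations and definitions**

- $\|\cdot\|$ and $\|\cdot\|_1$ are the $L^2$ and $L^1$ norms. We write $|E|$ for the volume, $\partial^*E$ for the reduced boundary, and $B_\rho=B(0,\rho)$. Constants $c,C,C_i$ depend only on $n$.
- A *partition* is a Caccioppoli partition $(E_i)$, whose null pieces are not counted. Its *interface* is $S=\bigcup_i\partial^*E_i$.
- A function $u\in BV$ is *piecewise constant* if $D^du=0$ and $\mathcal H(J_u)<\infty$. Its level sets, called *phases*, then form a partition with interface $J_u$. We set $G_0=+\infty$ on other functions, so that $G_\phi\le G_0$.
- For $0<\delta\le1$, $\phi_\delta(s)=\min(1,s/\delta)$ is the capped-ℓ₁ penalty, and $G_{\phi_\delta}=F+\lambda R_\delta$.

We use the following facts from [2, Section 4.4]. Almost every point of $S$ lies in exactly two reduced boundaries. Partitions whose interfaces have locally bounded area converge in $L^1_{\rm loc}$ to a partition, after extraction and renumbering, and the area is lower semicontinuous on open sets. By the relative isoperimetric inequality, in a ball $B$ of radius $r$,

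$$\mathcal H(S\cap B)\le cr^{n-1}\ \Longrightarrow\ |B\setminus E_i|\le C\,\mathcal H(S\cap B)^{n/(n-1)}\ \text{ for some }i.\tag{3}$$

All data terms satisfy the following assumption, which holds for $F_d$ with $\Lambda=K=1$.

**Assumption 1.** *There are $\Lambda,K\ge1$ such that $|F(u)-F(w)|\le\Lambda\|u-w\|_1$ on $X$, and $F-\frac K2\|\cdot\|^2$ is concave on $X$.*

Then $G_0$ and $G_{\phi_\delta}$ have minimizers ([6] and [2, Theorems 4.25 and 5.4]).

To work near $\partial\Omega$, we extend minimizers by even reflection to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^n$. On $\mathbb T$, the data term is the sum of $F$ over the $2^n$ reflected cubes, and it satisfies Assumption 1 with the same constants. The energy of a function on $\mathbb T$ is at least the sum of its energies in the cubes, with equality for even functions. Hence the extension is again a minimizer.

## 2 Properties of Potts minimizers

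**Lemma 2** (exactness forces a minimal contrast)**.** *If $\phi$ is exact, then for every $d\in X$, every minimizer $u$ of $G_0$ satisfies $[u]\ge\beta(\phi)$ $\mathcal H$-a.e. on $J_u$.*

*Proof.* Consider the data $td$ for $t\in[0,1]$. The quantities $\min G_0-\frac12\|td\|^2$ and $\min G_\phi-\frac12\|td\|^2$ are concave Lipschitz functions of $t$ that vanish at $0$. A common minimizer $u_t$ gives the common supergradient $-\langle d,u_t\rangle$, so they coincide. Thus $G_\phi(u)=G_0(u)$, which means that $\phi([u])=1$ a.e. on $J_u$. □

The next statement is a version of the elimination lemma of [6, 20].

**Lemma 3** (elimination of small pieces)**.** *Let $(E_i)$ be a partition such that redistributing a set $A\Subset B_1$ among the pieces never lowers the area of the interface by more than $|A|$. Let $N=\bigcup_{i>q}E_i$. There is $\eta(n,q)>0$ such that $|N\cap B_1|\le\eta(n,q)$ implies $|N\cap B_{1/2}|=0$.*

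*Proof.* Let $v(\rho)=|N\cap B_\rho|$. For a.e. $\rho<1$ and $j\le q$, giving $N\cap B_\rho$ to $E_j$ shows that $\mathcal H(\partial^*N\cap\partial^*E_j\cap B_\rho)\le v'+v$. Summing over $j$ and using the isoperimetric inequality,

$$v^{1-1/n}\le C(n,q)\,(v'+v)\quad\text{a.e. in }(0,1).\tag{4}$$

If $v(1)$ is small, the last term is absorbed by the left-hand side. Then $(v^{1/n})'\ge1/(2nC(n,q))$ wherever $v>0$. For $v(1)$ small enough, this forces $v(1/2)=0$. □

Let $u$ minimize $G_0$ with $F=F_d$. A partition is *compatible* with $u$ if $u$ is constant on each piece and the interface is $J_u$, up to a null set. Lemma 3 applies to such a partition, after rescaling, in every ball of radius at most $\min(\lambda,\frac12)$.

Potts minimizers with bounded data take finitely many values on each compact subset of the domain [15, 20]. Applying this to the reflection of $u$ in $(-1,2)^n$, we see that $u$ has a finite number $q(u)$ of phases.

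If $E$ is a piece of a compatible partition, giving it the value of the phase with which it shares most of its boundary yields $\lambda\mathcal H(\partial^*E\cap\Omega)\le q(u)|E|$. By the relative isoperimetric inequality, $|E|$ is bounded below. So the largest number $\bar q(u)$ of pieces of a compatible partition is finite.

**Proposition 4** (stability)**.** *Let $d_k\to d$ in $X$, let $u_k$ minimize $G_0$ for $d_k$, and let $\mathcal P_k$ be compatible with $u_k$. Along a subsequence, $u_k$ converges in $L^2$ to a minimizer $u$ for $d$, and $\mathcal P_k$ converges to a partition $(E_1,\dots,E_q)$ compatible with $u$. For each $r>0$ and large $k$, $\mathcal P_k$ has exactly $q$ pieces, and the $i$th lies within distance $r$ of $E_i$.*

*Proof.* Comparison with a constant bounds the interfaces. Extract a limit $(E_i)$, with interface $S$, such that the values of $u_k$ on the pieces converge. This defines $u$, and

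$$G_0(u)\le F_d(u)+\lambda\mathcal H(S)\le\liminf_k\big(F_{d_k}(u_k)+\lambda\mathcal H(J_{u_k})\big)=\min G_0 .$$

So $u$ is a minimizer and $(E_i)$ is compatible with it, hence finite.

For small $r$, cover $\overline\Omega$ by finitely many balls $B(x,r/4)$. The pieces of $\mathcal P_k$ whose limits do not meet $B(x,r/2)$ have total volume $o(1)$ in that ball. By Lemma 3, they do not meet $B(x,r/4)$ for large $k$. □

## 3 Nonexistence of exact penalties when $n\ge7$

**Theorem 5** (no exact penalty)**.** *Let $n\ge7$. There is $\lambda_n>0$ with the following property. For all $\lambda\le\lambda_n$ and $s>0$, there are $d\in X$ and a minimizer $u$ of $G_0$ such that $\mathcal H(J_u\cap\{[u]\le3s\})>0$. Consequently, no penalty is exact for $\lambda\le\lambda_n$.*

The consequence follows from Lemma 2. In the construction we take $\Omega=(-3,3)^n$, which only multiplies $\lambda$ by a constant. We may assume that $s\le\gamma:=1/(4n+4)$.

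### 3.1 The data

For $a=\pm1,\dots,\pm n$, let $p_a=\operatorname{sign}(a)\,e_{|a|}/\sqrt2$. Thus $|p_a-p_b|=1$ if $|a|\ne|b|$, while $|p_a-p_{-a}|=\sqrt2$. For $0\le\varepsilon\le\frac1{10}$, define a 1-Lipschitz map $x\mapsto y$ by

$$y_1=x_1,\qquad y_j=\operatorname{sign}(x_j)(|x_j|-\varepsilon)_+\quad(j\ge2).$$

Set

$$E_a^\varepsilon=\{x:\ |y-p_a|<1,\ \ |y-p_a|<|y-p_b|\ \text{ for all }b\ne a\}\subset(-2,2)^n,$$

and let $E^\varepsilon_0$ be the rest of $\Omega$. The outer unit normal $\nu_{ab}$ of $E_a^\varepsilon$ along $E_b^\varepsilon$ is

$$\nu_{ab}=p_b-p_a\quad(a,b\neq0,\ |a|\ne|b|),\qquad\nu_{a0}=y-p_a.\tag{5}$$

The second formula holds because $|y-p_a|^2$ has gradient $2(y-p_a)$ wherever $y_{|a|}\ne0$.

Opposite cells meet only where $y=0$. For $\varepsilon=0$, this is the origin. For $\varepsilon>0$, it is the cube $\{0\}\times[-\varepsilon,\varepsilon]^{n-1}$, which separates $E^\varepsilon_{1}$ from $E^\varepsilon_{-1}$.

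The datum gives almost the same value to opposite cells:

$$d^\varepsilon=0\ \text{ on }E_0^\varepsilon,\qquad d^\varepsilon=\frac i{n+1}\pm s\ \text{ on }E^\varepsilon_{\pm i}.$$

### 3.2 Two calibrations

We use paired calibrations [3, 13], and absorb their divergence in the data term as in [1]. Let $\zeta_a$ be bounded, compactly supported vector fields that are locally Lipschitz off the origin and have bounded divergence. For a finite partition $U=(U_a)$ with normals $\nu_{ab}$, the divergence theorem gives

$$\operatorname{Flux}(U):=\sum_a\int_{U_a}\operatorname{div}\zeta_a=\sum_{a<b}\int_{\partial^*U_a\cap\partial^*U_b}(\zeta_a-\zeta_b)\cdot\nu_{ab}\,d\mathcal H.\tag{6}$$

The origin is handled by a cutoff, since the fields are bounded and $n\ge2$.

Brakke [3] discovered that, in high dimension, the cone over the $(n-2)$-skeleton of the cube remains minimizing when interfaces between opposite regions cost nothing. The next lemma is an explicit calibration for this fact. It is the only place where $n\ge7$ is used.

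**Lemma 6.** *Let $n\ge7$. There are locally Lipschitz, $0$-homogeneous, divergence-free fields $\xi_1,\dots,\xi_n$ on $\mathbb R^n\setminus\{0\}$ such that $|\xi_i|\le1/\sqrt2$, $|\xi_i-\xi_j|\le1$, and $\xi_i=p_{\pm i}$ where $\pm x_i=|x|_\infty$.*

*Proof.* Let $z=x/|x|_\infty$, $f(t)=(3t-t^3)/2$ and $\psi=f'/(n-1)$. Define

$$\sqrt2\,\xi_i(x)=f(z_i)\,e_i-\psi(z_i)\,z.$$

Since $f(1)=1$ and $\psi(1)=0$, we have $\xi_i=p_{\pm i}$ where $z_i=\pm1$. Where $|z_i|<1$, the first term has divergence $f'(z_i)/|x|_\infty$. The field $\psi(z_i)z$ is $x$ times a $(-1)$-homogeneous function, so its divergence is $(n-1)\psi(z_i)/|x|_\infty$. Hence $\operatorname{div}\xi_i=0$ a.e.

For $t\in[0,1]$, we have the identities

$$1-f^2=\tfrac14(1-t^2)^2(4-t^2),\qquad1-tf=\tfrac12(1-t^2)(2-t^2),\qquad\psi=\frac{3(1-t^2)}{2(n-1)}.$$

For $n\ge7$, they give

$$2\psi\,(1-tf)+(n-1+t^2)\psi^2\le(1-t^2)^2\Big(\frac{2-t^2}4+\frac{6+t^2}{16}\Big)\le1-f^2.\tag{7}$$

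Write $t_i=|z_i|$, $f_i=f(t_i)$ and $\psi_i=\psi(t_i)$, and note that $|z|^2\le n-1+t_j^2$. By (7),

$$2|\xi_j|^2=f_j^2-2\psi_jt_jf_j+\psi_j^2|z|^2\le1.$$

Let $i\ne j$ with $t_i\ge t_j$. Since $f$ increases and $\psi\ge0$ decreases on $[0,1]$,

$$\begin{aligned}2|\xi_i-\xi_j|^2&=f_i^2+f_j^2+2(\psi_j-\psi_i)(t_if_i-t_jf_j)+(\psi_j-\psi_i)^2|z|^2\\&\le1+f_j^2+2\psi_j(1-t_jf_j)+(n-1+t_j^2)\psi_j^2\le2.\qquad\square\end{aligned}$$

Let $\Pi$ be the projection onto the closed unit ball. Let $\chi:\Omega\to[0,1]$ be a smooth compactly supported cutoff, equal to $1$ on $[-2,2]^n$. We use two families of fields, each completed by $\zeta_0=0$:

$$\zeta_i=\chi\,\Pi(x-\xi_i),\quad i=1,\dots,n,\tag{8a}$$

$$\zeta_a=\chi\,\Pi(y-p_a),\quad a=\pm1,\dots,\pm n.\tag{8b}$$

The projection is inactive in $B_{1/4}$. Hence all the divergences are bounded by a constant $C_0$, independent of $\varepsilon$. We set $\lambda_n=\gamma^2/(8C_0)$ and fix $\lambda\le\lambda_n$.

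**Lemma 7.** *For the datum $d^0$, the unique minimizer of $G_0$ is $d^0$.*

*Proof.* Use the fields (8a) and the merged partition $V_0=E_0^0$, $V_i=E^0_i\cup E^0_{-i}$. We have $|\zeta_i-\zeta_j|\le1$ everywhere. By (5), $\zeta_i-\zeta_j=\nu_{ij}$ on the interface of $V$, so $\operatorname{Flux}(V)=\mathcal H(J_{d^0})$.

Let $u\in X$ be piecewise constant. Rounding $u$ to the nearest number $i/(n+1)$, $0\le i\le n$, gives a partition $U$ whose interface lies in $J_u$. On $V_i\cap U_j$ with $i\ne j$, we have $|u-d^0|\ge\gamma$. By (6),

$$\mathcal H(J_u)\ge\operatorname{Flux}(U)\ge\mathcal H(J_{d^0})-2C_0\gamma^{-2}\|u-d^0\|^2.$$

Thus $G_0(u)\ge G_0(d^0)+\frac14\|u-d^0\|^2$. □

*Proof of Theorem 5.* Each $E_a^0$ is, up to a null set, open and connected. So $(E_a^0)$ is the only partition compatible with $d^0$.

Since $d^\varepsilon\to d^0$, Lemma 7 and Proposition 4 provide $\varepsilon>0$ and a minimizer $u$ for $d^\varepsilon$ with the following properties:

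- $u$ has exactly $2n+1$ phases $U_a$;
- its value on $U_a$ is within $s/2$ of the value of $d^0$ on $E^0_a$;
- $U_a$ lies within distance $r=1/(5+5\sqrt n)$ of $E_a^0$.

It suffices to show that two opposite phases $U_a$ and $U_{-a}$ share an interface of positive area. Suppose that they never do, and use the fields (8b). Since $|\zeta_a-\zeta_b|\le1$ unless $b=-a$, we get

$$\mathcal H(J_u)\ge\operatorname{Flux}(U).$$

On the other hand, by (5) and $|p_1-p_{-1}|=\sqrt2$,

$$\operatorname{Flux}(E^\varepsilon)=\mathcal H(J_{d^\varepsilon})+(\sqrt2-1)(2\varepsilon)^{n-1}.$$

The difference of the two fluxes is

$$\operatorname{Flux}(E^\varepsilon)-\operatorname{Flux}(U)=\sum_{a\ne b}\int_{E_a^\varepsilon\cap U_b}\operatorname{div}(\zeta_a-\zeta_b).$$

The terms with $b=-a$ vanish. Indeed, let $x\in E^\varepsilon_i\cap U_{-i}$, the other sign being symmetric. Then $x_i>0$, and $x$ is within distance $r$ of a point $x'$ with $-x'_i=|x'|_\infty$. So $|x'|_\infty\le r$ and $|x|\le\frac15$. In $B_{1/4}$, the field $\zeta_i-\zeta_{-i}$ is constant.

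On the remaining sets $E^\varepsilon_a\cap U_b$, we have $|u-d^\varepsilon|\ge4\gamma-\frac52s\ge\gamma$. The sum is therefore at most $2C_0\gamma^{-2}\|u-d^\varepsilon\|^2$, and

$$G_0(u)\ge G_0(d^\varepsilon)+\lambda(\sqrt2-1)(2\varepsilon)^{n-1}.$$

This contradicts the minimality of $u$. □

### 3.3 A similar obstruction on the planar pixel grid

Consider an $L\times L$ grid with $L=2l\ge4$. Let $h=1/L$ and $\|u\|^2=h^2\sum_xu_x^2$. The usual discretization of (2) is

$$\tfrac12\|u-d\|^2+\lambda h\sum\phi(|u_x-u_{x'}|),$$

where the sum runs over horizontal and vertical neighbors. The discrete Potts functional counts the nonzero differences instead.

**Proposition 8.** *Let $\lambda\le10^{-3}$. If $\phi$ is exact on this grid, then $\beta(\phi)\le12\sqrt{\lambda/L}$. Hence no penalty is exact at all resolutions.*

*Proof.* Let $s=6\sqrt{\lambda h}\le\frac18$. Put $d=\frac12+s$ on rows $\le l+1$ of the left half, $d=\frac12-s$ on rows $\ge l+1$ of the right half, and $d=0$ elsewhere. Every row and column has one jump, and the jump on row $l+1$ has height $2s$. Lemma 2 holds on the grid with the same proof, so it suffices to show that $d$ is a minimizer.

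Split the Potts energy as

$$\tfrac14\|u-d\|^2+h\sum_{\text{rows and columns }\ell}\Big(\tfrac h8\sum_{x\in\ell}(u_x-d_x)^2+\lambda\,\#\{\text{jumps on }\ell\}\Big).$$

If $u$ is constant on a line other than row $l+1$, then $h\sum_\ell(u-d)^2\ge9/512>8\lambda$. So each bracket is at least $\lambda$, except possibly that of row $l+1$.

Suppose that $u$ has lower energy than $d$. Then $u$ equals a constant $a$ on row $l+1$, no line has two jumps, and $\|u-d\|^2\le4\lambda h$. The last bound gives $a\ge\frac14$.

Each column equals $a$ from row $l+1$ to one of its ends. In one half of the columns, $a$ differs by at least $s$ from both values of $d$. Hence $\|u-d\|^2\ge s^2/8>4\lambda h$, a contradiction. □

## 4 Analysis of the capped-ℓ₁ relaxation

In this section, $n\ge2$, $F$ satisfies Assumption 1, $\delta\le\frac1{12}$, and $u$ is a minimizer of $G_{\phi_\delta}$, extended to $\mathbb T$. We write $R_\delta(w;A)$ for the energy carried by a Borel set $A$. It satisfies

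$$R_\delta(w;A)\le\min\big\{\mathcal H(A),\ \delta^{-1}|Dw|(A)\big\}.\tag{9}$$

Define

$$J^+=J_u\cap\{[u]\ge\delta\},\qquad g(t;A)=\mathcal H\big(A\cap\partial^*\{u>t\}\setminus J^+\big),$$

$$g(t)=g(t;\mathbb T),\qquad m=\frac1\delta\int g(t)\,dt,\qquad\sigma=\frac{K\delta^2}\lambda.$$

By (9) and the coarea formula, every nondecreasing Lipschitz function $h$ satisfies

$$R_\delta(h\circ u;A)\le\mathcal H(J^+\cap A)+\frac1\delta\int h'(t)\,g(t;A)\,dt,\tag{10}$$

with equality when $h$ is the identity.

The first estimates use random competitors. Randomly shifted grids are a classical tool for truncated linear metrics; see for instance [5].

**Lemma 9** (random rounding)**.** *For every $w\in BV(\mathbb T;[0,1])$,*

$$R_\delta(u)\le R_{6\delta}(w)+\frac\Lambda\lambda\|u-w\|_1+C\sigma.\tag{11}$$

*Moreover, $m\le C\sigma$ and $g(t)\le C\sigma$ for a.e. $t$.*

*Proof.* If $W$ is a random image with mean $w$, minimality and Jensen's inequality give

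$$F(u)+\lambda R_\delta(u)\le F(w)+\tfrac K2\,\mathbb E\|W-w\|^2+\lambda\,\mathbb E R_\delta(W).\tag{12}$$

Choose $\Delta\in[6\delta,12\delta]$ with $1/\Delta$ an integer. Let $W=\Delta\lfloor w/\Delta+\omega\rfloor$, where $\omega$ is uniform in $[0,1)$. Then $W$ has values in $[0,1]$, has mean $w$, and satisfies $|W-w|\le\Delta$.

A point of $J_w$ belongs to $J_W$ with probability $\min(1,[w]/\Delta)$. By the coarea formula, $\mathbb E\,\mathcal H(J_W\setminus J_w)\le|D^dw|(\mathbb T)/\Delta$. Hence $\mathbb E R_\delta(W)\le R_{6\delta}(w)$, and (12) gives (11). Taking $w=u$ gives $\frac56m\le C\sigma$.

To bound $g$, fix an interval $I\subset(0,1)$. Let $\bar g$ and $\bar u$ be the means of $g(t)$ and $1_{\{u>t\}}$ over $t\in I$. For $s=2\delta$ and $0<\alpha<|I|$, set

$$u_t=(1-s)u+s1_{\{u>t\}},\qquad u'=u+\alpha(u-\bar u).$$

Both take values in $[0,1]$. By (9) and (10),

$$R_\delta(u_t)\le R_\delta(u)+g(t),\qquad R_\delta(u')\le R_\delta(u)+\alpha m-\alpha\bar g/\delta.$$

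Let $W=u'$ with probability $s/(s+\alpha)$, and otherwise let $W=u_t$ with $t$ uniform in $I$. Then $\mathbb EW=u$ and $\mathbb E\|W-u\|^2\le2^ns\alpha$. Apply (12), multiply by $(s+\alpha)/(\lambda\alpha)$, and let $\alpha\to0$:

$$0\le2\delta m-\bar g+2^{n+1}\sigma.$$

Since $I$ is arbitrary, $g\le C\sigma$ a.e. □

The next lemma is the counterpart of Lemma 3. It removes the diffuse part and the small jumps together.

**Lemma 10** (elimination of intermediate values)**.** *Let $r\le\min(\lambda/\Lambda,\frac12)$. Let $a_1,\dots,a_q\in[0,1]$ be at least $5\delta$ apart, and let $N=\{u\notin\{a_1,\dots,a_q\}\}$. There is $\eta'(n,q)>0$ such that $|N\cap B(x,r)|\le\eta'(n,q)r^n$ implies $|N\cap B(x,r/2)|=0$.*

*Proof.* Rescale the ball to $B_1$ and measure gray levels in units of $\delta$, so that $\delta=1$. Every competitor $w$ then satisfies

$$R_1(u)\le R_1(w)+\int\min(1,|u-w|).\tag{13}$$

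Let $v(\rho)=|N\cap B_\rho|$. Fix $\tau\in(0,\frac12)$ and a generic $\rho<1$. With $\varrho(t)=\min_i|t-a_i|$, put

$$Z=v'(\rho)+v(\rho),\qquad Y=\int_{\{\varrho>\tau\}}g(t;B_\rho)\,dt,\qquad e(s)=\sum_{i,\pm}g(a_i\pm s;B_\rho).$$

Let $\bar e$ be the mean of $e$ over $(0,\tau)$.

*First competitor.* Let $h$ be continuous, equal to $a_i$ on $[a_i-\tau,a_i+\tau]$, affine between these intervals, and of slope $1$ beyond them. Then $h'\le1+\tau/2$, $|h(t)-t|\le\tau$, and $h\circ u=u$ off $N$. Replacing $u$ by $h\circ u$ in $B_\rho$, we get from (10) and (13) that

$$\bar e\le Y/2+Z.\tag{14}$$

*Second competitor.* For a.e. $s\in(0,\tau)$, the set $N_s=\{\varrho(u)>s\}$ has finite perimeter, and $\mathcal H(B_\rho\cap\partial^*N_s\setminus J^+)\le e(s)$. On $\partial^*N_s$, the outer trace of $u$ is within $s$ of some $a_j$. Let $b_j(s)$ be the area of the part of $B_\rho\cap\partial^*N_s\cap J^+$ with index $j$.

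Replace $u$ by $a_j$ on $N_s\cap B_\rho$, and compare the energies in $B_\rho$. Nothing changes on the set where $N_s$ has density $0$. On the rest of $B_\rho$, the new energy is at most

$$e(s)+\sum_ib_i(s)-(1-s)b_j(s),$$

while the old energy is at least $Y+\sum_ib_i(s)$.

To justify the term $Y$, let $\varrho(t)>\tau$ and consider a point of $\partial^*\{u>t\}$ where $N_s$ has density $0$. The two approximate limits of $u$ there enclose $t$, and each is within $s$ of some $a_i$. These indices must differ, so the point belongs to $J^+$ and is not counted in $g$.

Now (13) gives

$$Y+\tfrac12b_j(s)\le e(s)+Z.\tag{15}$$

Averaging (15) gives $Y\le\bar e+Z$, and then (14) gives $\bar e\le3Z$. Choose $s$ with $e(s)\le3Z$. By (15), $b_j(s)\le8Z$ for all $j$, so $N_s\cap B_\rho$ has perimeter at most $(8q+4)Z$. Applying the isoperimetric inequality and letting $\tau\to0$, we obtain (4). We conclude as in Lemma 3. □

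It remains to produce the values $a_i$. Consider minimizers $u_k$ with parameters $\delta_k$, in space variables that may be translated and dilated with $k$. Let $O$ be $\Omega$ or $\mathbb R^n$. Assume that, in these variables,

$$m_k\to0,\qquad\|g_k\|_\infty\to0,\qquad\sup_kR_{\delta_k}(u_k;B)<\infty\ \text{ for bounded }B\subset O.\tag{16}$$

Fix $\theta_k\to0$ with $m_k/\theta_k\to0$. Call discrete sets of levels $\mathcal T_k\subset\mathbb R$ *admissible* if their gaps are at most $\theta_k\delta_k$, the sets $\{u_k>t\}$ have finite perimeter for $t\in\mathcal T_k$, and $\sum_{t\in\mathcal T_k}g_k(t)\to0$. Suitable translates of $\theta_k\delta_k\mathbb Z$ are admissible, since the average of this sum over translations is $m_k/\theta_k$.

The *slabs* $E_{k,i}=\{t<u_k\le t'\}$ between consecutive levels form a partition. Its interface $S_k$ satisfies

$$\mathcal H(S_k\cap B)\le R_{\delta_k}(u_k;B)+o(1).\tag{17}$$

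Attach to each slab a value $a_{k,i}\in(t,t']\cap[0,1]$, and set $a_{k,i}=0$ for null slabs.

We say that $(u_k)$ is *separated* if the following holds. Whenever the slabs of admissible levels converge in $O$ along a subsequence, the limit has finitely many pieces, and $\liminf_k|a_{k,i}-a_{k,j}|/\delta_k\ge6$ for any two of them.

**Lemma 11.** *Assume (16), let $(u_k)$ be separated, and let $B\subset O$ be bounded and open. Along a subsequence, there are sets $A_k\subset[0,1]$ of fixed finite cardinality, with elements at least $5\delta_k$ apart, such that $|B\cap\{u_k\notin A_k\}|\to0$.*

*Proof.* By (16) and (17), we may assume that the slabs converge. For each limit piece meeting $B$, let $\mu_{k,i}$ be a median of $u_k$ on $E_{k,i}\cap B$. These medians are $5\delta_k$ apart for large $k$, and we let $A_k$ be their set.

Suppose that $|E_{k,i}\cap B\cap\{u_k>\mu_{k,i}\}|$ is bounded below along a subsequence. Choose $t_k$ slightly above $\mu_{k,i}$ with $g_k(t_k)\le\|g_k\|_\infty$, and add it to $\mathcal T_k$. The levels remain admissible, and $E_{k,i}$ splits into two slabs whose volumes in $B$ are bounded below.

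After extraction, these slabs converge to two distinct pieces, but their attached values differ by at most $\theta_k\delta_k$. This contradicts separation. The set $\{u_k<\mu_{k,i}\}$ is treated in the same way. □

## 5 The sharp threshold when $n=2,3$

A partition of $\mathbb R^n$ is *minimal* if no redistribution of a bounded set among its pieces lowers the area of the interface. The dimension enters through the following consequence of theorems of Taylor [21] and David [7].

**Lemma 12.** *For $n=2,3$, a minimal partition of $\mathbb R^n$ has at most four pieces, and any two share an interface of positive area.*

*Proof.* See Appendix A. □

**Theorem 13** (sufficient condition for (P1))**.** *Let $n\in\{2,3\}$ and $\lambda\le1$, and let $F$ satisfy Assumption 1. There is $c_n>0$, depending only on $n$, such that if*

$$\delta\le c_n\,K^{-1/2}\Lambda^{-(n-1)/2}\,\lambda^{n/2},\tag{18}$$

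*then every penalty $\phi\ge\phi_\delta$ satisfies (P1) and $\min G_\phi=\min G_0$. All the jumps of the minimizers have height at least $5\delta$.*

*Proof.* We claim that there is $\varepsilon\in(0,\frac1{12})$, depending only on $n$, with the following property. If $r=\varepsilon\lambda/\Lambda$ and $\sigma\le\varepsilon r^{n-1}$, then in each ball of radius $r/2$, every minimizer of $G_{\phi_\delta}$ takes finitely many values, at least $5\delta$ apart. The condition on $\sigma$ is (18) with $c_n=\varepsilon^{n/2}$, and it implies $\delta\le\frac1{12}$.

If the claim fails, take counterexamples $u_k$ with $\varepsilon_k\to0$, and rescale so that the offending ball is $B_{1/2}$. The periods of the tori tend to infinity. By Lemma 9, $m_k\to0$ and $\|g_k\|_\infty\to0$. By (11) and $R_{6\delta}\le R_\delta$,

$$R_{\delta_k}(u_k;\overline B_\rho)\le R_{6\delta_k}(w_k;\overline B_\rho)+o(1)\quad\text{whenever }w_k=u_k\text{ outside }B_\rho.\tag{19}$$

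Taking $w_k$ constant in $B_\rho$ completes the verification of (16).

We show that $(u_k)$ is separated. Let the slabs of admissible levels converge to $(E_i)$, with interface $S$. Pass to any subsequence along which all the limits

$$\omega_{ij}=\lim_k\min\Big(1,\frac{|a_{k,i}-a_{k,j}|}{6\delta_k}\Big)$$

exist. The function $\min\big(1,\delta_k^{-1}|u_k-\sum_ia_{k,i}1_{E_i}|\big)$ tends to $0$ in $L^1_{\rm loc}$. After extraction, it tends to $0$ in $L^1(\partial B_\rho)$ for a.e. $\rho$.

Let $(E'_i)$ be a partition that agrees with $(E_i)$ outside a compact subset of such a ball $B_\rho$. Take $w_k=\sum_ia_{k,i}1_{E'_i}$ in $B_\rho$. Then (17), (19) and dominated convergence give

$$\mathcal H(S\cap B_\rho)\le\sum_{i<j}\omega_{ij}\,\mathcal H(\partial^*E_i'\cap\partial^*E'_j\cap B_\rho).\tag{20}$$

Since $\omega_{ij}\le1$, the partition $(E_i)$ is minimal. By Lemma 12, it is finite and its pieces are pairwise adjacent. Taking $E'=E$ and $\rho$ large in (20) forces $\omega_{ij}=1$ for all $i\ne j$. So $(u_k)$ is separated.

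Lemma 11 with $B=B_1$, followed by Lemma 10, now contradicts the choice of $u_k$. This proves the claim.

Every minimizer $u$ of $G_{\phi_\delta}$ is therefore piecewise constant with jumps at least $5\delta$, and $G_{\phi_\delta}(u)=G_0(u)$. Since $G_{\phi_\delta}\le G_\phi\le G_0$, the three functionals have the same minimum and the same minimizers. □

For $F=\frac12\|Au-d\|^2$, Assumption 1 holds when $K\ge\|A\|^2$ and $\Lambda\ge\sup_X\|A^*(Au-d)\|_\infty$. This covers convolution with an integrable kernel and bounded data.

**Theorem 14** (necessary condition for (P1))**.** *Let $n\ge2$. There is $C_n$ such that, for all small $\lambda$, every exact penalty satisfies $\beta(\phi)\le C_n\lambda^{n/2}$.*

*Proof.* See Appendix B. □

A concave penalty satisfies $\phi\ge\phi_{\beta(\phi)}$, so the two conditions match.

**Corollary 15** (exact concave penalties)**.** *Let $n\in\{2,3\}$ and let $\lambda$ be small. A concave penalty is exact if $\beta(\phi)\le c_n\lambda^{n/2}$, and is not exact if $\beta(\phi)>C_n\lambda^{n/2}$.*

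This applies to the four families examined in [19]: capped-ℓ₁, SCAD, MCP and truncated ℓ_p. The untruncated ℓ_p and log-sum penalties have $\beta=1$, so they are not exact for small $\lambda$.

**Remark 16** (local minimizers)**.** Let $n\in\{2,3\}$, $\lambda\le1$ and $F\ge0$. Suppose that $u$ minimizes $G_\phi$ in the $L^2$-ball of radius $\rho$ around $u$, and that $G_\phi(u)\le M$. Then $u$ is a global minimizer for the data term $F+M\rho^{-2}\|\cdot-u\|^2$. If $\phi\ge\phi_\delta$ and (18) holds with $\Lambda$ and $K$ increased by $2M\rho^{-2}$, then $G_0(u)=G_\phi(u)$. Hence $u$ minimizes $G_0$ in the same ball.

## 6 Generic data in arbitrary dimension

The counterexamples of Section 3 approach a datum for which two different regions have the same value. Away from such coincidences, exactness holds in every dimension.

**Theorem 17** (local exactness near generic data)**.** *Let $n\ge2$ and $\lambda>0$. There is a set of data, dense in $X$ for the uniform norm, with the following property. Each of its elements has an $L^2$-neighborhood $\mathcal V$ in $X$ and a number $\delta>0$ such that (P1) holds for all data in $\mathcal V$ and all penalties $\phi\ge\phi_\delta$.*

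*Proof.* Call $d$ *regular* if $G_0$ has a unique minimizer $u$ and $\bar q(u)=q(u)$. The latter means that the phases form the only partition compatible with $u$.

*Regular data have the stated property.* Let $d_k\to d$ and $\delta_k\to0$, and let $u_k$ minimize $G_{\phi_{\delta_k}}$ for $d_k$. By Lemma 9, (16) holds with $O=\Omega$.

Suppose that the slabs of admissible levels converge to $(E_i)$, with interface $S$, and that $a_{k,i}\to a_i$. Then $u_k\to w=\sum_ia_i1_{E_i}$, and by (17),

$$G_0(w)\le F_d(w)+\lambda\mathcal H(S)\le\liminf_kG_{\phi_{\delta_k}}(u_k)\le\min G_0.$$

So $w=u$ and $(E_i)$ is compatible with $u$. The $E_i$ are thus the phases of $u$, and the finitely many $a_i$ are distinct. Hence $(u_k)$ is separated.

By Lemmas 11 and 10, along a subsequence, $u_k$ takes finitely many values, at least $5\delta_k$ apart. As the sequences were arbitrary, this holds for all minimizers once $\delta$ is small and the datum is close to $d$. We conclude as in Theorem 13.

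*Uniqueness is dense.* Work in the open subset $\mathcal Y=\{0<\operatorname{ess\,inf}d,\ \operatorname{ess\,sup}d<1\}$ of $L^\infty$. By Proposition 4, the map $d\mapsto\arg\min G_0\subset L^2$ is upper semicontinuous with compact values. By Fort's theorem [9], such a map is also lower semicontinuous at each point of a residual set.

At such a point $d$, let $u,u'$ be minimizers and let $p=u-u'$. There are minimizers $u_t\to u'$ for the data $d+tp$ as $t\downarrow0$. Adding the optimality inequalities for $u$ and $u_t$ gives $\langle p,u_t-u\rangle\ge0$. In the limit, $p=0$.

*Regular data are dense.* In a given nonempty open subset of $\mathcal Y$, choose $d$ with a unique minimizer $u$ such that the defect $\bar q(u)-q(u)$ is as small as possible. Suppose that it is positive. Then some compatible partition has two pieces $E_1,E_2$ with the same value.

By Lemma 3 at density points, there are balls $B^1,B^2$ of equal radius whose doubles lie in $E_1$ and $E_2$, respectively. Let $p=1_{B^1}-1_{B^2}$.

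By Proposition 4, every minimizer $u'$ for a datum near $d$ satisfies $\bar q(u')\le\bar q(u)$, takes a value near each value of $u$, and is constant on $B^1$ and on $B^2$. If $\langle p,u'\rangle\ne0$, then $q(u')>q(u)$, and $u'$ has a smaller defect.

For the datum $d+tp$ with small $t>0$, every minimizer satisfies $\langle p,u'\rangle\ne0$. Otherwise, since $\langle p,u\rangle=0$, the function $u$ would also be a minimizer for $d+tp$. Its value on $E_1$ would then be the mean over $E_1$ of both $d$ and $d+tp$, which is impossible.

By upper semicontinuity, $\langle p,u'\rangle\ne0$ persists for data near $d+tp$. One of these has a unique minimizer, which contradicts the choice of $d$. □

## 7 Conclusion

For ℓ₂-ℓ₀ minimization, a data-independent exact penalty always exists. For the Potts model, its existence depends on the singularities of minimal partitions. In dimensions two and three, regions that meet at a singular point are pairwise adjacent, and for small $\lambda$ the critical saturation height of a concave penalty is of order $\lambda^{n/2}$. From dimension seven on, the cone over the skeleton of the cube rules out every penalty of the form (2) for small $\lambda$, although exactness survives near generic data.

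We have not settled dimensions four to six. The constant $c_n$ comes from a compactness argument, and an explicit value would be useful in practice. Proposition 8 also shows that the choice of discretization matters: the four-neighbor grid does not inherit the exactness of the planar continuum model.

## A Proof of Lemma 12

We use [7, Theorem 1.9]. Let $\Sigma\subset\mathbb R^3$ be nonempty, closed, of locally finite area, and equal to the support of $\mathcal H|_\Sigma$. Call a closed set $\Sigma'$ a *competitor* if it agrees with $\Sigma$ outside a ball $B$ and separates any two points outside $B\cup\Sigma$ that $\Sigma$ separates. If $\mathcal H(\Sigma\setminus\Sigma')\le\mathcal H(\Sigma'\setminus\Sigma)$ for every competitor, then $\Sigma$ is a plane, three half-planes meeting at $120^\circ$, or the cone over the edges of a regular tetrahedron.

Let $(E_i)$ be a minimal partition of $\mathbb R^3$ with at least two pieces and interface $S$. Let $\Sigma$ be the support of $\mathcal H|_S$. By (3) and Lemma 3 with $q=1$, we have $\mathcal H(S\cap B(x,r))\ge cr^2$ for all $x\in\Sigma$ and $r>0$. Hence $\mathcal H(\Sigma\setminus S)=0$ by [2, Theorem 2.56]. Each component of $\mathbb R^3\setminus\Sigma$ lies in a single piece.

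Let $\Sigma'$ be a competitor of locally finite area. Give each component of $\mathbb R^3\setminus\Sigma'$ the label of its points outside $B$. This is well defined by the separation condition. Give any fixed label to the components contained in $B$.

We obtain a partition that agrees with $(E_i)$ outside $B$ and whose interface lies in $\Sigma'$. By minimality, the theorem applies to $\Sigma$. In each of the three cases, the complement has at most four components, and any two share a face. Since $\mathcal H(\Sigma\setminus S)=0$, these components are the pieces.

If $(E_i)$ is minimal in $\mathbb R^2$, slicing by horizontal planes shows that $(E_i\times\mathbb R)$ is minimal in $\mathbb R^3$. The planar case follows. □

## B Proof of Theorem 14

By Lemma 2, it suffices to construct a Potts minimizer with jumps of height at most $C\lambda^{n/2}$ on a set of positive area. Take $\Omega=(-3,3)^n$ and write $x=(x_1,x')$.

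*The datum.* For small $\rho$, let $D$ be the union of the unit balls centered at $\pm\frac32e_1$ and the tube $\{|x'|<\rho,\ |x_1|<\frac32\}$, with the two re-entrant edges rounded with radius $\rho$. Let $\ell$ be the area of the cross-section of the tube, a constant multiple of $\rho^{n-1}$. For $s\le\frac18$, set $d=\frac12\pm s$ on $D\cap\{\pm x_1>0\}$ and $d=0$ elsewhere. Let $u$ minimize $G_0$.

*Energy bounds.* The set $D$ satisfies the interior and exterior ball conditions with radius $\rho$. So its signed distance $b$, negative inside, is $C^{1,1}$ in $\{|b|<\rho/2\}$, with Hessian bounded by $C/\rho$. Fix $\theta\in(0,\frac12)$ with $(1-\theta)^{n-1}\ge\frac9{10}$, and let

$$\zeta=\Big(1-\frac{|b|}{\theta\rho}\Big)_+\nabla b.$$

This field is the outer normal on $\partial D$ and vanishes on $D'=\{b<-\theta\rho\}$. It satisfies $|\zeta|\le1$ and $|\operatorname{div}\zeta|\le C/\rho$.

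We have $|u-d|\ge\frac18$ on the symmetric difference of $D$ and $\{u>\frac14\}$. Applying the divergence theorem to both sets gives

$$\mathcal H(\partial D)\le\mathcal H(J_u\setminus D')+C_1\rho^{-1}\|u-d\|^2.$$

Choose $\rho=4C_1\lambda$. Since $G_0(u)\le G_0(d)=\lambda\mathcal H(\partial D)+\lambda\ell$, we obtain

$$\mathcal H(J_u\cap D')\le\ell,\qquad\|u-d\|^2\le4\lambda\ell.\tag{21}$$

By (3), $u$ equals a constant $a_\pm$ on $B(\pm\frac32e_1,\frac12)$ outside a set of volume $C\rho^n$. By (21), $|a_\pm-(\frac12\pm s)|\le C_2\sqrt{\lambda\ell}$, where $C_2$ does not depend on $s$. Choose $s=2C_2\sqrt{\lambda\ell}$, which is of order $\lambda^{n/2}$. Then $s\le a_+-a_-\le3s$.

*Slicing.* The segments $(-\frac74,\frac74)\times\{x'\}$ with $|x'|<(1-\theta)\rho$ lie in $D'$. Those on which $u$ takes both values $a_\pm$ correspond to a set of $x'$ of measure at least $\frac9{10}\ell-C\rho^n\ge\frac45\ell$, for small $\lambda$.

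On almost every segment, $u$ is a step function whose jumps are the points of $J_u$, with the same heights [2, Section 3.11]. By (21), the integral over $x'$ of the number of jumps is at most $\ell<2\cdot\frac45\ell$. So a positive measure of these segments carries exactly one jump, of height $a_+-a_-\le3s$. Hence $\mathcal H(J_u\cap\{[u]\le3s\})>0$. □
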